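\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\e}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\dv}{\,d\upsilon}

\title{Minimax rates for scanning-window entropy estimation\\
in Poisson marked point processes\\
with possibly vanishing H\"older mark densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
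The entropy of the marks of a Poisson process can be estimated by summing statistics
of a scanning window that moves through the observation window. We find the minimax
error of all estimators of this kind, for cubic windows and known intensity. The marks
lie in a compact $p$-dimensional Riemannian manifold without boundary. Their density
belongs to a sufficiently large H\"older ball of order $0<s\le2$ and may vanish. If the
two windows contain on average $N$ and $n$ points, $1\le N\le n$, the root mean square
error has order $\varrho+n^{-1/2}$, where $\varrho=(\log n)^{-2}(\log n/N)^{s/(s+p)}$
for $N\ge\log n$ and $\varrho=(\log n)^{-2}\log^2(e\log n/N)$ otherwise. In particular,
a fixed scanning window suffices for consistency. We also let the mark density change
from cell to cell and test whether the local entropy is constant. For at least two
cells with $N\ge(\log n)^{7+6s/p}$ expected points each, the minimax separation in root
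mean square, over all tests, has order $\varrho+(nN)^{-1/4}$.
\end{abstract}

\section{Introduction}

The differential entropy of a probability density $f$ on a measure space $(M,\upsilon)$,
\[
\e_f=-\int_M f\log f\dv,
\]
goes back to Shannon~\cite{Sha48}. Alonso-Ruiz and Spodarev~\cite{AS17} studied it for
the marks of a homogeneous Poisson marked point process (MPP) $\{(Y_i,\xi_i)\}$ of
intensity $\lambda$, with $M$ a compact manifold of dimension $p$. They have in mind the
directions of fibres in a composite material, where a change of the local entropy
signals a defect~\cite{AS16}. Their estimator
\begin{equation}\label{eq AS}
-\frac1{\lambda|B|}\sum_{Y_i\in B}\log\hat f_{B'+Y_i}(\xi_i)
\end{equation}
involves two windows. The sum runs over the observation window $B$, whereas each kernel
density estimate $\hat f_{B'+y}$ sees only a translate of the scanning window $B'$. Put
$n=\lambda|B|$ and $N=\lambda|B'|$. For $C^2$ densities, which need not be bounded away
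from zero, and bandwidths $b$ with $Nb^p\to\infty$, \cite[Theorem 4.1]{AS17} states a
mean square error bound of order
\begin{equation}\label{eq AS bound}
(nNb^p)^{-1}+N^{-1}+b^2+n^{-1}.
\end{equation}
Its square root is at least of order $N^{-1/2}+N^{-1/p}$, however large $B$ is.

We ask how far this can be improved if the summands in~\eqref{eq AS} are replaced by
arbitrary statistics of the scanning window. We call the resulting estimators
\emph{local}. Our main result, Theorem~\ref{thm lower} together with
Theorem~\ref{thm upper}, concerns cubic windows and sufficiently large H\"older balls of
order $0<s\le2$. It says that the minimax root mean square error of local estimators has
order $\varrho+n^{-1/2}$, where
\begin{equation}\label{eq rate}
\varrho\asymp\frac1{\log^2n}\times
\begin{cases}
\log^2\dfrac{e\log n}N,&1\le N\le\log n,\\[3mm]
\Big(\dfrac{\log n}N\Big)^{s/(s+p)},&\log n\le N\le n.
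\end{cases}
\end{equation}
Thus the scanning window need not grow at all. If it is fixed, the optimal rate is
$(\log\log n/\log n)^2$, whatever $s$ and $p$ are. On the other hand, enlarging $B$
reduces $\varrho$ only by logarithmic factors. For fibre directions in space with
$s=p=2$, the rate $n^{-1/2}$ is attainable if and only if $|B|/|B'|=O(\log^3n)$.

The same quantity limits the detection of inhomogeneities, with no restriction on the
method. Suppose that $B$ consists of at least two translates of $B'$, each with its own
mark density. For $N\ge(\log n)^{7+6s/p}$, Theorem~\ref{thm test} shows that the
smallest detectable root mean square variation of the local entropy has order
$\varrho+(nN)^{-1/4}$. Behind this is a stronger fact (Theorem~\ref{thm profile}): all
spatial profiles of local entropies with values in a certain interval of length
$c\varrho$ can be realized \emph{exactly}, with practically the same law of the data.

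For an i.i.d.\ sample and unrestricted estimators, entropy estimation has a large
literature; see \cite{BM95} for densities bounded away from zero and \cite{PY13} for
nearest neighbour methods on manifolds. The closest work is that of Han, Jiao, Weissman
and Wu~\cite{HJWW20}, who allow vanishing densities on a cube. For $s\le2$ they obtain
the rate $(n\log n)^{-s/(s+p)}+n^{-1/2}$ over Lipschitz balls, which are larger than
H\"older balls. For H\"older balls their Theorem~7 gives the lower bound that
corresponds to the endpoint $N=n$ of~\eqref{eq rate}. Our subject is the dependence on
the second window, which has no counterpart there.

We use their combination of a pilot estimate, polynomial approximation and moment
matching, which in turn comes from \cite{LNS99,JVHW15,WY16}. Three further ingredients
are needed. To obtain the exact logarithmic factors, we estimate powers of $f$ by
U-statistics with many bandwidths and truncate the total resolution; related truncations
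for U-statistics of fixed order appear in~\cite{KP96,RLTV08}. To treat arbitrary
overlapping windows, we bound the Fock space kernels~\cite{LP11} of a local estimator.
This gives an inequality of Bhattacharyya type, used in the spirit of the bias--variance
bounds of~\cite{DS23}. To place a prior on a level set of the entropy, we switch between
two moment-matched laws by a feedback rule, an idea reminiscent of stochastic
approximation~\cite{RM51}.

Our lower bounds of order $\varrho$ use densities that vanish somewhere. They do not
apply under the positivity assumption made for the central limit theorem (CLT)
in~\cite[Section 5]{AS17}. We do not treat $s>2$, and for $N<(\log n)^{7+6s/p}$ our two
bounds for the testing problem may differ by a power of $\log n$.

Section~\ref{sec prelim} fixes the setting. In Section~\ref{sec upper} we construct an
optimal local estimator and derive a CLT centred at the true entropy.
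Section~\ref{sec lower} contains the lower bound, and Section~\ref{sec test} deals with
testing.

\section{Preliminaries}\label{sec prelim}

\subsection{Poisson marked point processes and local estimators}

Let $\Psi=\{(Y_i,\xi_i)\}$ be a homogeneous Poisson process on $\R^d$ of known intensity
$\lambda$, with i.i.d.\ marks of density $f$ that are independent of the locations. Let
$B'=[0,m)^d$, and let $B$ be a cube tiled by $\kappa$ translates of $B'$, called
\emph{cells}. We assume $N=\lambda m^d\ge1$ and have $n=\kappa N$. Estimators may use all
points in $B^+=B\oplus[-m,m]^d$. Note that $\lambda|B^+|\le3^dn$.

For a function $T$ of a finite configuration $\varphi$, set
$D_xT(\varphi)=T(\varphi+\delta_x)-T(\varphi)$ and
$D^k_{x_1,\dots,x_k}=D_{x_1}\cdots D_{x_k}$. A measurable real function $T$ of the
configuration in $B^+\times M$ is called \emph{local} if
\begin{equation}\label{eq local}
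D_{(y,\xi)}D_{(y',\xi')}T\equiv0\qquad\text{whenever }\|y-y'\|_\infty>m.
\end{equation}

\begin{ex}
Every sum or integral of statistics that each depend on one translate of $B'$ is local.
The translates may overlap, and they may be attached to the points of $\Psi$. This
includes~\eqref{eq AS}, with any finite convention for $\log0$. The modified estimator
of~\cite[Section 5]{AS17} also uses an independent copy of $\Psi$. It is a statistic of
an MPP of intensity $2\lambda$ with independent binary labels. Averaging over the labels
gives a local estimator with the same mean and no larger variance.
\end{ex}

We shall use the following identity~\cite[Theorem 1.1]{LP11}. If $T$ and $T'$ are square
integrable functions of a Poisson process with intensity measure $\Lambda$, then
\begin{equation}\label{eq Fock}
\Exp[TT']=\Exp T\,\Exp T'+\sum_{k\ge1}\frac1{k!}\int\Exp[D^kT]\,\Exp[D^kT']\,d\Lambda^k.
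\end{equation}

\subsection{Space of marks}

Let $M$ be a compact smooth Riemannian manifold of dimension $p\ge1$ without boundary,
with volume measure $\upsilon$. Fix $r_0\in(0,1]$ below its injectivity radius. For
$0<s\le2$ and $R\ge1$, let $\F=\F_s(R)$ be the set of probability densities
$0\le f\le R$ such that for each $\eta\in M$ there is a tangent vector $v_\eta$, equal to
zero if $s\le1$, with
\begin{equation}\label{eq Holder}
|f(\exp_\eta x)-f(\eta)-v_\eta\cdot x|\le R\|x\|^s,\qquad\|x\|\le r_0.
\end{equation}
Every $C^2$ density lies in some $\F_2(R)$. For $f\in\F_2(R)$, nonnegativity
and~\eqref{eq Holder} give $\|\nabla f\|^2\le Cf$. Hence the $C^2$ members of $\F_2(R)$
satisfy the integrability assumptions of~\cite[Theorem 4.1]{AS17} uniformly.

Fix a Lipschitz function $K\colon[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$
and satisfies $\int_{\R^p}K(\|x\|)\,dx=1$. With $\theta_\eta$ the volume density in normal
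coordinates at $\eta$, Pelletier's kernel~\cite{Pel05} is
\[
F_b(\eta,\xi)=\frac1{b^p\theta_\eta(\xi)}K\Big(\frac{\dist(\eta,\xi)}b\Big),
\qquad 0<b\le r_0.
\]
It is bounded by $Cb^{-p}$ and is $Cb^{-p-1}$-Lipschitz in $\eta$. In normal coordinates
the linear term in~\eqref{eq Holder} integrates to zero, so for $f\in\F$,
\begin{equation}\label{eq kernel}
\Big|\int F_b(\eta,\cdot)f\dv-f(\eta)\Big|\le Rb^s,\qquad
\int F_b(\eta,\cdot)^2f\dv\le Cb^{-p}\big(f(\eta)+b^s\big).
\end{equation}

Throughout, $c$ and $C$ are positive constants that depend only on $M,d,s,R$ and fixed
choices such as $K$. \emph{All statements are for $n\ge n_0$, with $n_0$ of the same kind,
and hold uniformly in $1\le N\le n$.} We set
\[
\ell=\log n,\qquad h=\min\{1,(\ell/N)^{1/(s+p)}\},\qquad\Delta=h^s,\qquad
L=\frac\ell{\log(e+\ell/N)},\qquad\varrho=\frac\Delta{L^2},
\]
which agrees with~\eqref{eq rate}. We also set $\mu=Nh^p\Delta=\min\{N,\ell\}\ge1$. Then
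$L\to\infty$ uniformly in $N$, and
\begin{equation}\label{eq facts}
L\le\ell,\qquad n^{-1}\le\varrho\le\Delta\le1,\qquad n^{-1}\le h^p\le(\ell/N)^{1/3}.
\end{equation}

\subsection{Approximation of the integrand}

Let $\phi(x)=-x\log x$ with $\phi(0)=0$, and write $\e_g=\int\phi(g)\dv$ for every bounded
$g\ge0$. The orders in the next lemma are classical (see e.g.~\cite{WY16}). We include a
short proof.

\begin{lemma}\label{lem phi}
Let $J\ge1$ be an integer.
\begin{enumerate}
\item[(i)] There is a polynomial $P_J$ of degree at most $J$, with coefficients bounded
by $C^J$, such that $|\phi-P_J|\le J^{-2}$ on $[0,1]$.
\item[(ii)] There are probability measures $\nu_+,\nu_-$ on $[0,1]$ with equal moments up
to order $J$ and $\int\phi\,d(\nu_+-\nu_-)\ge1/(27J^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $x=(1-\cos t)/2$. From $\log x=-2\log2-2\sum_{k\ge1}k^{-1}\cos kt$ we get
\[
\phi(x)=\Big(\log2-\frac12\Big)+\Big(\frac34-\log2\Big)\cos t
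-\sum_{k\ge2}\frac{\cos kt}{k(k^2-1)}.
\]
Here $\cos kt$ is a polynomial of degree $k$ in $x$ with coefficients bounded by $C^k$.
Truncation at $k=J$ proves (i).

For (ii), let $\Phi(t)=\sum_{|j|<J}(1-|j|/J)\cos jt\ge0$ be the Fej\'er kernel. Let
$\nu_\pm$ be the law of $x$ when $t$ has density $\Phi(t)(1\mp\cos2Jt)/(2\pi)$ on
$[0,2\pi]$. For $k\ge0$, the integral of $\cos kt$ against $\nu_--\nu_+$ equals
$(1-|k-2J|/J)_+$. These numbers vanish unless $J<k<3J$, and their sum is $J$. Hence the
moments agree up to order $J$, and $\int\phi\,d(\nu_+-\nu_-)\ge J/(3J)^3$.
\end{proof}

\section{Entropy estimator}\label{sec upper}

\subsection{Definition of the estimator and error bound}

Put $N'=N/4$, and let $\Xi_0,\Xi$ be independent Poisson processes on $M$ with intensity
$N'f$. We first define a statistic $T(\Xi_0,\Xi)$. It involves a constant $A\ge1$, an
integer $H\ge1$ and the degree $J=\lfloor c_1L\rfloor$ with $0<c_1\le1$. The constants
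$A,H,c_1$ will be fixed in this order.

\emph{Pilot estimate.} Let
\[
\hat f(\eta)=\frac1{N'}\sum_{\xi\in\Xi_0}F_{b_0}(\eta,\xi),\qquad
g=\max\{\Delta,\min\{\hat f,R\}\},\qquad w=A\sqrt{g\Delta},
\]
where $b_l=2^{-l}r_0h$. With $\chi_y(x)=-x\log(x/y)+x-y$ and $\psi_g=-\log g-\e_g$ we have
the identity
\begin{equation}\label{eq decomp}
\e_f=\e_g+\int g\dv-1+\int\psi_gf\dv+\int\chi_{g(\eta)}(f(\eta))\dv(\eta).
\end{equation}
Lemma~\ref{lem poly} below provides a polynomial $Q_y(t)=\sum_{k=0}^Jq_k(y)t^k$ such that
$Q_g((f-g)/w)$ approximates $\chi_g(f)$.

\emph{Products.} For a pair $\alpha=(u,a)$ of a bounded function on $M$ and a number,
write $\alpha(f)=\int uf\dv+a$. For pairs $\alpha^j=(u_j,a_j)$, $1\le j\le k$, put
\[
U(\alpha^1,\dots,\alpha^k)=\sum_{I\subseteq\{1,\dots,k\}}\Big(\prod_{j\notin I}a_j\Big)
(N')^{-|I|}\sideset{}{^{\ne}}\sum_{(\xi_j)_{j\in I}}\prod_{j\in I}u_j(\xi_j).
\]
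The inner sum runs over tuples of distinct points of $\Xi$, and $U=1$ for $k=0$. At
$\eta\in M$ we use the pairs
\[
\alpha_0=\frac{(F_{b_0}(\eta,\cdot),\,-g(\eta))}{w(\eta)},\qquad
\alpha_l=\frac{(F_{b_l}(\eta,\cdot)-F_{b_{l-1}}(\eta,\cdot),\,0)}{w(\eta)},\quad l\ge1,
\]
and define
\[
\widehat Q(\eta)=\sum_{k=0}^Jq_k(g(\eta))
\sum_{\substack{l_1,\dots,l_k\ge0\\l_1+\dots+l_k\le HJ}}U(\alpha_{l_1},\dots,\alpha_{l_k}).
\]
Following~\eqref{eq decomp}, let
\[
T^0=\e_g+\int g\dv-1+\frac1{N'}\sum_{\xi\in\Xi}\psi_g(\xi)+\int\widehat Q\dv,
\]
and let $T(\Xi_0,\Xi)$ be the point of $[-n^4,n^4]$ nearest to $T^0$.

\emph{Averaging.} Cut each cell $z$ into four slabs of equal volume, and let
$\Xi_{z1},\dots,\Xi_{z4}$ be the marks in these slabs. Set
\begin{equation}\label{eq Tz}
T_z=\frac{T(\Xi_{z1},\Xi_{z2})+T(\Xi_{z2},\Xi_{z1})}2,\qquad
T_z'=\frac{T(\Xi_{z3},\Xi_{z4})+T(\Xi_{z4},\Xi_{z3})}2.
\end{equation}
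Our estimator is $\widehat\e=(2\kappa)^{-1}\sum_z(T_z+T_z')$. It is local.

\begin{thm}\label{thm upper}
Let $0<s\le2$, $R\ge1$ and $\psi_f=-\log f-\e_f$. For every $f\in\F_s(R)$,
\[
\Exp\Big[\Big(\widehat\e-\e_f-\frac1n\sum_{Y_i\in B}\psi_f(\xi_i)\Big)^2\Big]\le C\varrho^2.
\]
\end{thm}

The sum over $Y_i\in B$ is a centred compound Poisson variable of variance $n\sigma_f^2$,
where $\sigma_f^2=\Var(\log f(\xi_1))\le C$. The triangle inequality and the classical
CLT therefore give the following.

\begin{cor}\label{cor CLT}
For $f\in\F_s(R)$, the root mean square error of $\widehat\e$ is at most
$\sigma_fn^{-1/2}+C\varrho$. If $n\to\infty$ and $\sqrt n\,\varrho\to0$, then
$\sqrt n\,(\widehat\e-\e_f)$ converges in distribution to $\mathcal N(0,\sigma_f^2)$.
\end{cor}

\subsection{Proof of Theorem~\ref{thm upper}}

We treat the pilot estimate, the polynomial and the products in turn.

\begin{lemma}\label{lem pilot}
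If $A$ is large enough, then for every $f\in\F$ the event $G=\{|f-g|\le w\text{ on }M\}$
satisfies $\Pro(G^c)\le Cn^{-20}$.
\end{lemma}
\begin{proof}
If $N\le\ell$, then $\Delta=1\le g\le R$ and $A=R$ suffices. Let $N>\ell$, so that
$Nh^p=\ell/\Delta$, and put $\bar f=\Exp\hat f$. The summands of $\hat f(\eta)$ lie in
$[0,C\Delta/\ell]$, whence $\Var\hat f(\eta)\le C\bar f(\eta)\Delta/\ell$. Bernstein's
inequality for Poisson sums and a union bound show that
\[
|\hat f-\bar f|\le C\big(\sqrt{\bar f\Delta}+\Delta\big)
\]
on an $n^{-4}$-net of $O(n^{4p})$ points, except with probability $Cn^{-20}$.

Except with probability $e^{-cn}$, the process $\Xi_0$ has at most $n$ points. Then
$\hat f$ and $\bar f$ are $Cn^3$-Lipschitz by~\eqref{eq facts}. As $\Delta\ge1/n$, the
bound extends to all of $M$ with a larger $C$. By~\eqref{eq kernel} and
$|g-f|\le|\hat f-f|+\Delta$, we obtain $|g-f|\le C(\sqrt{f\Delta}+\Delta)$. This implies
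$f\le2g+C\Delta\le Cg$, and hence $|g-f|\le C\sqrt{g\Delta}$.
\end{proof}

\begin{lemma}\label{lem poly}
For $y\ge\Delta$ and $w=A\sqrt{y\Delta}$ there is a polynomial
$Q_y(t)=\sum_{k=0}^Jq_k(y)t^k$, measurable in $y$, with $|q_k(y)|\le C^J\Delta$ and
\[
|\chi_y(x)-Q_y((x-y)/w)|\le C\Delta J^{-2}\qquad\text{for }x\ge0,\ |x-y|\le w.
\]
\end{lemma}
\begin{proof}
Write $x=y+wt$. If $w\le y/2$, truncate the series
\[
\chi_y(x)=-\sum_{k\ge2}\frac{y\,(-w/y)^k}{k(k-1)}\,t^k
\]
at $k=J$, and note that $y(w/y)^k\le2^{2-k}A^2\Delta$.

If $w>y/2$, then $y<2w<4A^2\Delta$ and $1/2<w/y\le A$. Moreover
$u=x/(3w)=(t+y/w)/3$ lies in $[0,1]$, and
\[
\chi_y(x)=3w\,\phi(u)+3wu\big(1-\log(3w/y)\big)-y.
\]
Replace $\phi$ by the polynomial $P_J$ of Lemma~\ref{lem phi}.
\end{proof}

\begin{lemma}\label{lem U}
Suppose that $|\alpha^j(f)|\le\sigma_j$ and $\frac1{N'}\int u_j^2f\dv\le\sigma_j^2/\mu$
for $1\le j\le k$. Then $U=U(\alpha^1,\dots,\alpha^k)$ satisfies
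\[
\Exp U=\prod_j\alpha^j(f),\qquad\Exp[U^2]\le(1+k/\mu)^k\prod_j\sigma_j^2.
\]
\end{lemma}
\begin{proof}
The mean follows from the formula for the factorial moment measures of $\Xi$. By
definition,
\[
D_\xi U=\frac1{N'}\sum_ju_j(\xi)\,U\big((\alpha^r)_{r\ne j}\big).
\]
Iterating, $\Exp[D^iU]$ vanishes for $i>k$, and for $i\le k$ it is a sum of $k!/(k-i)!$
products. Each product has norm at most $\mu^{-i/2}\prod_j\sigma_j$ in
$L^2((N'f\upsilon)^i)$. Thus~\eqref{eq Fock} gives
\[
\frac{\Exp[U^2]}{\prod_j\sigma_j^2}\le\sum_{i=0}^k\frac1{i!\,\mu^i}
\Big(\frac{k!}{(k-i)!}\Big)^2\le\sum_{i=0}^k\binom ki\Big(\frac k\mu\Big)^i.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem cell}
The constants $H$ and $c_1$ can be chosen so that for every $f\in\F$,
\[
T(\Xi_0,\Xi)=\e_f+\frac1{N'}\sum_{\xi\in\Xi}\psi_f(\xi)+Z,\qquad
|\Exp Z|\le C\varrho,\qquad\Exp[Z^2]\le C\varrho^2\kappa^{1/3}.
\]
\end{lemma}
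\begin{proof}
In the first three steps we condition on $\Xi_0$ and assume that $G$ occurs. Then
$f\le(1+A)g$ and $w\ge\Delta$. By~\eqref{eq kernel}, the pairs $\alpha_l=(u_l,a_l)$ at any
point $\eta$ satisfy
\begin{equation}\label{eq alpha}
\sum_{l\ge0}\alpha_l(f)=\frac{f(\eta)-g(\eta)}{w(\eta)},\qquad
|\alpha_l(f)|\le C2^{-sl},\qquad\frac1{N'}\int u_l^2f\dv\le\frac{C2^{pl}}\mu.
\end{equation}
For the last bound we used $Nh^pw^2=A^2\mu g$.

\emph{Step 1: the mean.} For $k\le J$,
\[
\sum_{l_1+\dots+l_k>HJ}\prod_j|\alpha_{l_j}(f)|
\le2^{-sHJ/2}\Big(\frac C{1-2^{-s/2}}\Big)^k.
\]
By Lemmas~\ref{lem poly} and~\ref{lem U}, $\Exp\widehat Q$ therefore differs from
$Q_g((f-g)/w)$ by at most $\Delta C^J2^{-sHJ/2}$, where $C$ does not depend on $H$. Fix
$H$ so that this is at most $\Delta2^{-J}$. Lemma~\ref{lem poly} and~\eqref{eq decomp}
now give
\begin{equation}\label{eq cond mean}
|\Exp T^0-\e_f|\le C\Delta J^{-2}.
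\end{equation}

\emph{Step 2: the variance of the correction.} For each $k\le J$ there are at most
$2^{(H+1)J}$ admissible tuples $(l_1,\dots,l_k)$. Apply Lemma~\ref{lem U} with
$\sigma_j=C2^{pl_j/2}$, so that $\prod_j\sigma_j^2\le C^{2J}2^{pHJ}$. The triangle
inequality yields
\[
\Exp[\widehat Q(\eta)^2]\le\Delta^2\big(C_1(1+J/\mu)\big)^J,
\]
where $C_1\ge1$ does not depend on $c_1$. Since $1+J/\mu\le e+\ell/N$, the right side is
at most $\Delta^2n^{c_1(1+\log C_1)}$. Fix $c_1$ so that this exponent is at most $1/4$.
For large $n$ we have $J\ge c_1L/2$, and the bound in~\eqref{eq cond mean} is at most
$C\varrho$.

The variables $\widehat Q(\eta)$ and $\widehat Q(\eta')$ are independent if
$\dist(\eta,\eta')>2b_0$. Using~\eqref{eq facts}, we get
\begin{equation}\label{eq var Q}
\Var\int\widehat Q\dv\le Ch^p\Delta^2n^{1/4}
\le C\varrho^2\ell^5N^{-1/3}n^{1/4}\le C\varrho^2\kappa^{1/3}.
\end{equation}

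\emph{Step 3: the linear term.} The inequality $x\log^2x\le(x-1)^2$ gives
$f\log^2(f/g)\le(f-g)^2/g\le A^2\Delta$. Further,
$\phi(f)-\phi(g)=\phi'(g)(f-g)+\chi_g(f)$, where $|\chi_g(f)|\le(f-g)^2/g$ and
$\sqrt g\,|\phi'(g)|\le C$. Hence $|\e_f-\e_g|\le C\sqrt\Delta$, and
\[
\Var\Big(\frac1{N'}\sum_{\xi\in\Xi}(\psi_g-\psi_f)(\xi)\Big)\le\frac{C\Delta}N
=\frac{Ch^p\Delta^2}\mu\le C\varrho^2\kappa^{1/3}.
\]
Put $X=\e_f+\frac1{N'}\sum_{\xi\in\Xi}\psi_f(\xi)$. We have shown that on $G$, the
difference $T^0-X$ has conditional mean $O(\varrho)$ and conditional second moment
$O(\varrho^2\kappa^{1/3})$.

\emph{Step 4: truncation.} Expectations are now unconditional. The variable $X$ is
independent of $G$, and $\Exp[X^4]\le C$ because $\int\psi_f^4f\dv\le C$. We have
\[
\Exp[|T-T^0|\mathbf 1_G]\le n^{-4}\,\Exp[(T^0)^2\mathbf 1_G]\le Cn^{-3},\qquad
|T-X|\le|T^0-X|+n^{-4}X^2.
\]
Finally, $\Exp[(T-X)^2\mathbf 1_{G^c}]\le Cn^8\,\Pro(G^c)\le Cn^{-12}$. Since
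$\varrho\ge1/n$, both bounds for $Z=T-X$ follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm upper}]
Apply Lemma~\ref{lem cell} to the four terms of each cell in~\eqref{eq Tz}. In
$\widehat\e$, the linear parts add up to $n^{-1}\sum_{Y_i\in B}\psi_f(\xi_i)$. The
remainder is an average of $\kappa$ independent variables with mean $O(\varrho)$ and
variance $O(\varrho^2\kappa^{1/3})$. Its second moment is $O(\varrho^2)$.
\end{proof}

\section{Lower bound for local estimators}\label{sec lower}

\subsection{The minimax rate}

Fix a smoothly embedded cube $[0,1]^p\subset M$ and a smooth density $f_0$ that vanishes
on it. Choose $R_0=R_0(M,s)\ge2$ with $f_0\in\F_s(R_0-1)$. The next theorem shows that a
bias of order $\varrho$ cannot be removed, even at the price of a polynomially large
variance.

\begin{thm}\label{thm lower}
Let $0<s\le2$, $R\ge R_0$ and $\F=\F_s(R)$.
\begin{enumerate}
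\item[(i)] For every $\tau\ge0$ there are $c_\tau>0$ and $n_\tau$ such that, for
$n\ge n_\tau$, each local estimator $T$ with $\sup_{f\in\F}\Var_fT\le n^\tau$ satisfies
\[
\sup_{f\in\F}|\Exp_fT-\e_f|\ge c_\tau\varrho.
\]
\item[(ii)] Uniformly in $1\le N\le n$,
\[
\inf_{T\text{ local}}\ \sup_{f\in\F}\big(\Exp_f[(T-\e_f)^2]\big)^{1/2}
\asymp\varrho+n^{-1/2}.
\]
\end{enumerate}
\end{thm}

The proof of the lower bounds uses only $C^\infty$ members of $\F$. Inserting $s=2$
in~\eqref{eq rate} gives the answer for the smoothness considered in~\cite{AS17}.

\begin{cor}
Let $s=2$ and $R\ge R_0$. For $N\ge\log n$, the minimax error of local estimators has
order
\[
N^{-2/(p+2)}(\log n)^{-2(p+1)/(p+2)}+n^{-1/2}.
\]
The rate $n^{-1/2}$ is attainable for $p=1$ if and only if $N\gtrsim n^{3/4}/\log^2n$, and
for $p=2$ if and only if $N\gtrsim n/\log^3n$. For $p\ge3$ it is not attainable.
\end{cor}

\begin{rem}
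The bandwidth $b\asymp(nN)^{-1/(p+2)}$ of~\cite[Remark 4.4]{AS17}, inserted formally
into~\eqref{eq AS bound}, suggests the root mean square error
$N^{-1/2}+(nN)^{-1/(p+2)}$. If $p\ge3$ and $N\asymp n^a$ with $0<a<1$, this is smaller
than $\varrho$ by a power of $n$. No local estimator attains it uniformly over
$\F_2(R)$. Note that this bandwidth does not satisfy $Nb^p\to\infty$.
\end{rem}

\subsection{A family of densities}\label{sec family}

The following construction also serves in Section~\ref{sec test}. Let $\bar h$ be either
$h$ or $\min\{h,\ell^{-6/p}\}$, and put $q=\lceil\bar h^{-p}\rceil\le2n$. For integers
$i\ge q$ let $h_i=\frac18\bar h\,(q/i)^{2/p}$. Since $\sum_{i\ge q}(q/i)^2\le2q$, we have
$\sum_i(2h_i)^p\le1$. Round the $h_i$ up to powers of two and place dyadic cubes of these
sizes one after another. This gives disjoint open cubes $x_i+(0,h_i)^p$ in $[0,1]^p$.

Fix a nonzero smooth function $0\le\omega\le1$ with compact support in $(0,1)^p$. For a
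small constant $\epsilon>0$ set
\[
\omega_i(x)=\epsilon\,\bar h^s(q/i)^{6/p}\,\omega\Big(\frac{x-x_i}{h_i}\Big),\qquad
a_i=\int\omega_i\dv\asymp\epsilon\,\bar h^{s+p}(q/i)^{2+6/p}.
\]
For $\vartheta=(\vartheta_i)_{i\ge q}$ with entries in $[0,1]$, define
\[
f_\vartheta=\Big(1-\sum_ia_i\vartheta_i\Big)f_0+\sum_i\vartheta_i\omega_i,\qquad
\e(\vartheta)=\e_{f_\vartheta}.
\]
The $\omega_i$ have disjoint supports, and their $C^2$ norms tend to zero. Thus
$\sum_i\vartheta_i\omega_i$ is a $C^2$ function, and its derivatives of order $j\le2$ are
bounded by $C\epsilon\bar h^{s-j}$. Treating $\|x\|\le\bar h$ and $\|x\|>\bar h$
separately, we see that it satisfies~\eqref{eq Holder} with constant $C\epsilon$. We fix
$\epsilon$ so small that $f_\vartheta\in\F$ for all $\vartheta$ and
\begin{equation}\label{eq masses}
\sum_ia_i\le\frac14,\qquad2^dNa_i\le\mu\,(q/i)^2.
\end{equation}
Note that $\sum_{q\le i<2q}a_i\ge c\bar h^s$.

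From now on $J=\lceil DL\rceil$ with a constant $D\ge16$, and $\nu_\pm$ are the measures of
Lemma~\ref{lem phi} for this $J$. The elementary inequality
$3\max\{1,x\}\ge\sqrt{e+x}\,\log(e+x)$, $x\ge0$, gives $3L\ge\mu\sqrt{e+\ell/N}$. Hence
$\mu^k/k!\le(e\mu/k)^k\le(e+\ell/N)^{-k/2}$ for $k\ge J$, and
\begin{equation}\label{eq tail}
\sum_{k>J}\frac{\mu^k}{k!}\le\sum_{k>J}\Big(\frac{\mu^k}{k!}\Big)^{1/2}\le Cn^{-D/4}.
\end{equation}

\begin{lemma}\label{lem gap}
Fix all coordinates of $\vartheta$ except $\vartheta_i$. Then
\[
\int\e(\vartheta)\,(\nu_+-\nu_-)(d\vartheta_i)\ge\frac{a_i}{30J^2},
\]
and the oscillation of $\vartheta_i\mapsto\e(\vartheta)$ is at most $Ca_i\log(1+i)$.
\end{lemma}
\begin{proof}
With $t=\sum_ja_j\vartheta_j$, disjointness of the supports gives
\[
\e(\vartheta)=\phi(1-t)+(1-t)\e_{f_0}
+\sum_j\big(a_j\phi(\vartheta_j)+\vartheta_j\e_{\omega_j}\big).
\]
The height of $\omega_i$ is at least $c\,i^{-C}$, so $|\e_{\omega_i}|\le Ca_i\log(1+i)$.
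This proves the second assertion.

By~\eqref{eq masses}, the coefficient of $\vartheta_i^k$ in the power series of
$\phi(1-t)$ has modulus at most $3^{1-k}a_i$ for $k\ge2$. Polynomials of degree at most
$J$ integrate to zero against $\nu_+-\nu_-$. The integral is therefore at least
$a_i\big(1/(27J^2)-\sum_{k>J}3^{1-k}\big)$, and $J\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm lower}}

Locality enters only through the next lemma. For an unrestricted estimator, its bound
would contain $n^k$ in place of $\kappa N^k$.

\begin{lemma}\label{lem local}
Let $f$ be a density, and let $|u|\le1$ with $\int uf\dv=0$. If $T$ is local and square
integrable under $f$, then $\Exp_{(1+tu)f}T=\sum_{k\ge0}\gamma_kt^k$ for $|t|\le1$, where
\[
\gamma_k^2\le3^d\kappa\,\Var_f(T)\,\frac1{k!}\Big(2^dN\int u^2f\dv\Big)^k,\qquad k\ge1.
\]
\end{lemma}
\begin{proof}
Let $\Lambda$ be the intensity measure of $\Psi$ on $B^+\times M$ under $f$. The
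likelihood ratio of $(1+tu)f$ to $f$ is $T'=\prod_{Y_i\in B^+}(1+tu(\xi_i))$. It is square
integrable, and $\Exp_f[D^kT']=t^ku^{\otimes k}$. So~\eqref{eq Fock} gives the expansion
with
\[
\gamma_k=\frac1{k!}\int\Exp_f[D^kT]\,u^{\otimes k}\,d\Lambda^k.
\]
It also gives $\int(\Exp_f[D^kT])^2d\Lambda^k\le k!\Var_fT$.

Difference operators commute. By~\eqref{eq local}, $D^kT$ therefore vanishes unless all
$k$ locations are within $\|\cdot\|_\infty$-distance $m$ of the first. The integral of
$(u^{\otimes k})^2$ over this set is at most $3^dn(2^dN)^{k-1}(\int u^2f\dv)^k$. The
Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm lower}]
(i) We may assume that the bias is bounded on $\F$. Take $\bar h=h$ and $D=2\tau+16$, and
set $\vartheta_j=0$ for $j\ge2q$. Fix $q\le i<2q$ and all coordinates other than
$\vartheta_i$. Let $f$ be the density with $\vartheta_i=1/2$. Then
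\[
f_\vartheta=(1+tu)f,\qquad t=2\vartheta_i-1,\qquad u=\frac{\omega_i-a_if_0}{2f},
\]
with $u=0$ where $f=0$. We have $u=1$ on $\{\omega_i>0\}$ and $|u|\le a_i$ elsewhere. Thus
$\int u^2f\dv\le a_i/2+a_i^2\le a_i$. Lemma~\ref{lem local}, the equality of moments,
\eqref{eq masses} and~\eqref{eq tail} yield
\[
\Big|\int\Exp_{f_\vartheta}T\,(\nu_+-\nu_-)(d\vartheta_i)\Big|\le2\sum_{k>J}|\gamma_k|
\le Cn^{(1+\tau)/2-D/4}\le Cn^{-3}.
\]

Now pass from $\nu_-^{\otimes q}$ to $\nu_+^{\otimes q}$ one coordinate at a time. The
average of $\Exp_{f_\vartheta}T$ changes by at most $Cn^{-2}$. By Lemma~\ref{lem gap}, the
average of $\e(\vartheta)$ increases by at least $c\Delta/J^2\ge c\varrho/D^2$. The two
changes differ by at most twice the maximal bias. Since $\varrho\ge1/n$, this proves (i).

(ii) The upper bound is Corollary~\ref{cor CLT}. An estimator with maximal mean square
error at most $1$ is covered by (i) with $\tau=0$. As $\varrho\le1$, we obtain the lower
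bound $c\varrho$. For the other term, consider
\begin{equation}\label{eq line}
f^{(t)}=\frac{1+t}2f_0+\frac{1-t}{2\upsilon(M)}\in\F,\qquad|t|\le1.
\end{equation}
Its entropy is strictly concave in $t$ and maximal at $t=-1$. Hence
$|\e_{f^{(t)}}-\e_{f^{(0)}}|\ge c|t|$ for $|t|\le1/2$. The $\chi^2$-divergence of the law
of the data under $f^{(t)}$ from that under $f^{(0)}$ is at most $\exp(Cnt^2)-1$. The
two-point method~\cite[Chapter 2]{Tsy09} with $t=n^{-1/2}$ gives the lower bound
$cn^{-1/2}$.
\end{proof}

\section{Testing for constant local entropy}\label{sec test}

\subsection{The separation rate}

We now observe a Poisson MPP of intensity $\lambda$ on $B$ whose marks in cell $z$ have
an unknown density $f_z\in\F$, $1\le z\le\kappa$. The variation of the local entropy is
measured by
\[
\D=\Big(\frac1\kappa\sum_z(\e_{f_z}-\bar\e)^2\Big)^{1/2},\qquad
\bar\e=\frac1\kappa\sum_z\e_{f_z}.
\]
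We test $\D=0$ against $\D\ge\varepsilon$. Under the null hypothesis the densities may
differ, as long as their entropies agree. The \emph{risk} of a test is the sum of its two
maximal error probabilities. Let $\varepsilon^*$ be the infimum of those $\varepsilon$ for
which some test, local or not, has risk at most $1/2$. Put
\[
\bar\varrho=\min\{\Delta,\ell^{-6s/p}\}/L^2,
\]
so that $\bar\varrho=\varrho$ when $N\ge\ell^{7+6s/p}$.

\begin{thm}\label{thm test}
Let $0<s\le2$, $R\ge R_0$ and $\kappa\ge2$. Then
\[
c\big(\bar\varrho+(nN)^{-1/4}\big)\le\varepsilon^*\le C\big(\varrho+(nN)^{-1/4}\big).
\]
In particular, $\varepsilon^*\asymp\varrho+(nN)^{-1/4}$ if $N\ge(\log n)^{7+6s/p}$.
\end{thm}

The term $\bar\varrho$ comes from the following result.

\begin{thm}\label{thm profile}
Let $0<s\le2$ and $R\ge R_0$. There is a closed interval $I$ of length at least
$c\bar\varrho$ such that, for any $\mathbf y,\mathbf y'\in I^\kappa$, the hypotheses
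\[
(\e_{f_z})_z=\mathbf y\qquad\text{and}\qquad(\e_{f_z})_z=\mathbf y'
\]
are nonempty, and every test between them has risk at least $1-1/n$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm profile}}

Product priors do not suffice here, since the entropy fluctuates under them. We correct
each fluctuation through the choice between $\nu_+$ and $\nu_-$ in the later coordinates.
The data carry almost no information about these choices.

Use the family of Section~\ref{sec family} with $\bar h=\min\{h,\ell^{-6/p}\}$ and $D=16$,
so that $q\ge\ell^6$. Put $\bar\nu=(\nu_++\nu_-)/2$. For $i\ge q$, let $S_i$ be the
integral of $\e(\vartheta)$ over $\vartheta_i,\vartheta_{i+1},\dots$, taken i.i.d.\ with
law $\bar\nu$. Then $S_q$ is a number, and $S_i$ is a function of
$\vartheta_q,\dots,\vartheta_{i-1}$. By Lemma~\ref{lem gap}, $S_i\to\e(\vartheta)$
uniformly. Set
\[
\delta=\frac1{60J^2},\qquad r_i=\sum_{j\ge i}a_j\asymp ia_i,\qquad
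I=\Big[S_q-\frac{\delta r_q}2,\ S_q+\frac{\delta r_q}2\Big].
\]
The length of $I$ is at least $c\bar\varrho$. For $y\in I$, let $\pi_y$ be the law of the
sequence generated successively by the rule
\[
\vartheta_i\sim\nu_-\ \text{ if }S_i>y,\qquad\vartheta_i\sim\nu_+\ \text{ if }S_i\le y.
\]

\begin{lemma}\label{lem steer}
For every $y\in I$ we have $\pi_y(\e(\vartheta)\ne y)\le Cn^{-3}$.
\end{lemma}
\begin{proof}
Let $X_i=S_{i+1}-S_i$, and let $\bar X_i$ be its conditional mean under $\pi_y$ given
$\vartheta_q,\dots,\vartheta_{i-1}$. If $\vartheta_i$ is drawn from $\nu_\pm$, then
\[
\bar X_i=\pm\frac12\int S_{i+1}\,(\nu_+-\nu_-)(d\vartheta_i).
\]
By Lemma~\ref{lem gap}, $\bar X_i\le-\delta a_i$ if $S_i>y$, and $\bar X_i\ge\delta a_i$
otherwise. Moreover $|X_i|\le Ca_i\log i$.

Suppose that $\e(\vartheta)>y$, and let $i\ge q$ be the smallest index such that $S_j>y$
for all $j\ge i$. We claim that $S_i-y\le\delta r_i/2$. For $i=q$ this holds because
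$y\in I$. For $i>q$ we have $S_i-y\le X_{i-1}\le Ca_i\log i$. This suffices for large $n$,
because $\delta\ge c\ell^{-2}$ and $i\ge\ell^6$. It follows that
\begin{equation}\label{eq mart}
\sum_{j\ge i}(X_j-\bar X_j)\ge\e(\vartheta)-S_i+\delta r_i\ge\frac{\delta r_i}2.
\end{equation}

For each deterministic $i$, the left side of~\eqref{eq mart} is an absolutely convergent
sum of martingale differences. The squares of their bounds add up to at most
$Cia_i^2\log^2i$. By the Azuma--Hoeffding inequality, the sum reaches $\delta r_i/2$ with
probability at most
\[
\exp\Big(-\frac{c\,\delta^2i}{\log^2i}\Big)
\le\exp\Big(-\frac{c\,\ell\,i^{1/6}}{\log^2i}\Big)\le n^{-3}i^{-2}
\]
for large $n$. Summing over $i\ge q$ bounds $\pi_y(\e(\vartheta)>y)$. The event
$\e(\vartheta)<y$ is treated in the same way, starting from the smallest index from which
on $S_j\le y$.
\end{proof}

Let $P_\vartheta$ be the law of the MPP in one cell under $f_\vartheta$. Let $\bar P$ be
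its mixture over i.i.d.\ coordinates with law $\bar\nu$. We write $\|\cdot\|_{\rm var}$
for the total variation norm of a signed measure.

\begin{lemma}\label{lem hide}
For every $y\in I$ we have
$\big\|\int P_\vartheta\,\pi_y(d\vartheta)-\bar P\big\|_{\rm var}\le Cn^{-3}$.
\end{lemma}
\begin{proof}
Superposition defines a convolution of finite signed measures on configurations, and
$\|\cdot\|_{\rm var}$ is submultiplicative for it. Identify points with one-point
configurations. The Poisson law with an intensity measure $\Lambda$ of mass $N$ is then
$e^{-N}\sum_k\Lambda^{*k}/k!$.

As a function of $\vartheta_i$, the intensity measure in the cell has the form
$\Lambda_0+\vartheta_i\Lambda_1$, where $\Lambda_1$ has mass zero and norm $2Na_i$. Hence
$P_\vartheta$ is the convolution of a probability measure not depending on $\vartheta_i$
with $\sum_k\vartheta_i^k\Lambda_1^{*k}/k!$. By the equality of moments,
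\eqref{eq masses} and~\eqref{eq tail},
\begin{equation}\label{eq one bump}
\Big\|\int P_\vartheta\,(\nu_+-\nu_-)(d\vartheta_i)\Big\|_{\rm var}
\le\sum_{k>J}\frac{(2Na_i)^k}{k!}\le Cn^{-4}(q/i)^2,
\end{equation}
uniformly in the other coordinates.

Let $P^{(i)}$ be the mixture in which the coordinates before $i$ follow the rule of
$\pi_y$, while the others are independent of them and i.i.d.\ with law $\bar\nu$. Then
$P^{(q)}=\bar P$. Since $Nr_i\to0$ as $i\to\infty$, the measures $P^{(i)}$ converge in
norm to $\int P_\vartheta\,\pi_y(d\vartheta)$. Passing from $P^{(i)}$ to $P^{(i+1)}$
changes the conditional law of $\vartheta_i$ by $\pm(\nu_+-\nu_-)/2$, and in both mixtures
the later coordinates are independent of all earlier ones.
So~\eqref{eq one bump} bounds $\|P^{(i+1)}-P^{(i)}\|_{\rm var}$. It remains to use
$\sum_{i\ge q}(q/i)^2\le4n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm profile}]
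Condition $\pi_y$ on $\{\e(\vartheta)=y\}$. By Lemmas~\ref{lem steer}
and~\ref{lem hide}, this gives a prior on densities in $\F$ of entropy exactly $y$, whose
mixture is within $Cn^{-3}$ of $\bar P$. Given $\mathbf y\in I^\kappa$, draw the $f_z$
independently from the priors belonging to the $y_z$. The law of the data is then within
$C\kappa n^{-3}\le Cn^{-2}$ of $\bar P^{\otimes\kappa}$, which does not depend on
$\mathbf y$. Every test therefore has risk at least $1-Cn^{-2}\ge1-1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm test}}

\emph{Lower bound.} We have $\D^2=\kappa^{-2}\sum_{z<z'}(\e_{f_z}-\e_{f_{z'}})^2$.
Suppose that $\lceil\kappa/2\rceil$ of the entropies are equal and each of the others
differs from them by at least $t$. Then $\D\ge t/3$. Apply Theorem~\ref{thm profile} to a
constant profile and to a profile that takes the two endpoints of $I$ on
$\lceil\kappa/2\rceil$ and $\lfloor\kappa/2\rfloor$ cells. This gives
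$\varepsilon^*\ge c\bar\varrho$.

For the second term we use Ingster's method~\cite{IS03} with the densities~\eqref{eq line}.
Under the null hypothesis, let all cells have density $f^{(0)}$. Under the alternative,
replace it in $\lfloor\kappa/2\rfloor$ cells by $f^{(\pm t)}$, with independent fair signs
and $0<t\le1/2$. Then $\D\ge ct$. The $\chi^2$-divergence of the mixture from the null law
is at most
\[
\cosh(CNt^2)^\kappa-1\le\exp(C^2nNt^4)-1.
\]
If $t$ is a small multiple of $(nN)^{-1/4}$, every test has risk greater than $1/2$.

\emph{Upper bound.} Put $r=\varrho+(nN)^{-1/4}$. The vectors $\mathbf T=(T_z)$ and
$\mathbf T'=(T_z')$ from~\eqref{eq Tz} are i.i.d.\ and have independent coordinates. By
Lemma~\ref{lem cell},
\[
|\Exp T_z-\e_{f_z}|\le C\varrho,\qquad
\Var T_z\le V:=C\big(N^{-1}+\varrho^2\kappa^{1/3}\big)\le Cr^2\sqrt\kappa.
\]
Let $\Pi$ be the orthogonal projection of $\R^\kappa$ onto the vectors with sum zero, and
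let $W=\kappa^{-1}\langle\Pi\mathbf T,\Pi\mathbf T'\rangle$. With
$\bar\D=\kappa^{-1/2}\|\Pi\,\Exp\mathbf T\|$ we have $|\bar\D-\D|\le C\varrho$ and
\[
\Exp W=\bar\D^2,\qquad
\Var W\le\frac{2V\bar\D^2+V^2}\kappa\le C\big(r^2\bar\D^2+r^4\big).
\]
Take $\varepsilon=C_2r$ with a large constant $C_2$, and reject if $W>\varepsilon^2/8$.
Under the null hypothesis $\bar\D\le Cr$, and under the alternative
$\bar\D\ge\varepsilon/2$. Chebyshev's inequality bounds both error probabilities by
$C/C_2^2$. The risk is thus at most $1/2$ if $C_2$ is large enough.\qed

\end{document}
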